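\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}

\title{The log-concave maximum likelihood estimator without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large-sample behaviour of the log-concave maximum likelihood estimator for every sampling distribution on $\R^d$ that is not concentrated on a hyperplane. Earlier convergence theorems require a finite mean. We first prove a deterministic inequality that bounds the distance from a log-concave projection to a product density. Our main result then shows that the marginal of the estimator in the integrable directions converges almost surely, in exponentially weighted total variation norms, to the log-concave projection of the corresponding marginal of the data. The whole estimator is asymptotic, in norms of the same kind, to the product of this limit and a density proportional to $e^{-\|z\|_{K_n}}$, for a specified random convex body $K_n$. Under two-sided power tails we find the exact worst-case cost of the non-integrable coordinates. We also give necessary and sufficient conditions for the estimator to have a limit law after these coordinates are rescaled by constants.
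\end{abstract}

\section{Introduction}

Shape constraints have been used since \citet{Gre} to estimate densities without choosing a smoothing parameter. In several dimensions the most studied constraint is log-concavity. The log-concave maximum likelihood estimator $\hat f_n$ was investigated on the line by \citet{Wal} and \citet{DR}, among others. \citet{CSS} showed that in $\R^d$ it exists and is unique as soon as the data do not lie in a hyperplane.

Since the model may be wrong, one wants to know what $\hat f_n$ does under a general sampling distribution $P$. \citet[Theorem~4]{CS} assumed that $P$ has a finite mean, a density $f_0$ with $\int f_0\log_+f_0<\infty$, and a support with non-empty interior. They proved that there is a unique log-concave density $f^*$ closest to $f_0$ in Kullback--Leibler divergence, and that
\[
\int_{\R^d}e^{a\|x\|}|\hat f_n(x)-f^*(x)|\,dx\stackrel{a.s.}{\to}0
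\]
for every $a$ below the exponential decay rate of $f^*$. If $f^*$ is continuous, the weighted supremum norm tends to zero as well. \citet{DSS} removed the second and third assumptions, and \citet{BS} obtained rates of convergence when $P$ has a moment of order $q>1$. For rates under a correctly specified model, see \citet{KS} and \citet{KDR}. \citet{Sam} gives a recent survey.

The finite mean is assumed throughout this work. Without it, every log-concave density has expected log-likelihood $-\infty$, so the population problem offers no candidate for a limit. The estimator can nevertheless be computed for any sample, including one in which a single coordinate has Cauchy or heavier tails. We know of no earlier description of its behaviour in that case.

Our main result, Theorem~\ref{Thm:Main}, removes this last assumption. Write $x=(y,z)$, where $y$ is the component in the subspace of directions in which $P$ has a finite mean. Let $f^*$ now denote the log-concave projection of the $y$-marginal of $P$. We prove that
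\[
\int e^{a\|y\|}\biggl|\int\hat f_n(y,z)\,dz-f^*(y)\biggr|\,dy\stackrel{a.s.}{\to}0
\]
for the same range of $a$ as before, with no condition on the other coordinates. Moreover, $\hat f_n(y,z)$ is asymptotic in weighted total variation to a multiple of $f^*(y)e^{-\|z\|_{K_n}}$, where $\|\cdot\|_{K_n}$ is the gauge of a convex body computed from the $z$-coordinates alone. In particular, the estimator eventually treats the two groups of coordinates as independent, even if one is a function of the other. We also show that continuity of the sampled density implies continuity of its projection. This gives a checkable condition for convergence in supremum norm, which appears to be new even when the mean is finite.

Two further theorems make the picture quantitative. Suppose that the $y$-coordinates have $q$ moments and the $z$-coordinates have two-sided tails of index $\alpha<1$. Then their presence adds a term of exact order $n^{-\gamma}$ to the worst-case squared Hellinger risk for $f^*$, where
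\begin{equation}\label{Eq:gamma}
\frac1\gamma=\frac{2q}{q-1}+\frac{\alpha}{1-\alpha}
\end{equation}
(Theorem~\ref{Thm:Rate}). Thus, once the mean is infinite, heavier tails do less harm. Theorem~\ref{Thm:Scaling} identifies all distributions for which $\hat f_n$ has a limit law after a scalar rescaling of $z$, together with the limits.

Section~\ref{Sec:Fact} is deterministic, and contains the inequality on which these results rest. The three theorems are stated and proved in Section~\ref{Sec:Main}. Two auxiliary proofs are left to the Appendix.

\section{Factorisation of log-concave projections}
\label{Sec:Fact}

Let $\mu$ denote Lebesgue measure in any dimension. Put $d_{KL}(f,g)=\int f\log(f/g)$ and $d_H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$, so that $d_H^2\le d_{KL}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the dimension and may change from line to line. Let $\mathcal P_d$ be the set of distributions on $\R^d$ that have a finite mean and are not concentrated on a hyperplane. We use the following known facts.

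\begin{description}
\item[(P1)] For $Q\in\mathcal P_d$, a unique upper semi-continuous log-concave density $f=\psi^*(Q)$, the \emph{log-concave projection} of $Q$, maximises $\int\log f\,dQ$. It is positive on the interior of the closed convex hull of the support of $Q$, and zero outside this hull. The map $\psi^*$ commutes with invertible affine transformations. If $Q_n\to Q$ weakly and $\int\|x\|\,dQ_n\to\int\|x\|\,dQ$, then $\psi^*(Q_n)\to f$ in $L_1$ \citep{DSS}. If $Q$ has finite support, then $\log f$ is the least concave function with its values at the atoms \citep{CSS}.

\item[(P2)] If $\log f+t\Delta$ is concave, upper semi-continuous and tends to $-\infty$ at infinity for some $t>0$, then $\int\Delta\,dQ\le\int\Delta f$. The density $f$ has the same mean as $Q$, and $d_{KL}(f,g)\le\int\log(f/g)\,dQ$ for every upper semi-continuous log-concave density $g$ \citep[Remark~2.3]{DSS}.

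\item[(P3)] If $X\sim Q$ and $\Sigma$ is the covariance matrix of $f$, then for all $v\in\R^d$,
\[
c\,\E|v^\top(X-\E X)|\le(v^\top\Sigma v)^{1/2}\le4\,\E|v^\top(X-\E X)|
\]
\citep[Corollary~8]{BS}. A log-concave density with mean zero and identity covariance is at most $Ce^{-c\|x\|}$ everywhere \citep{Fre}, and at least $c$ for $\|x\|\le1/9$ \citep{LV}.

\item[(P4)] Suppose that log-concave densities $f_n$ converge in distribution to a density $f$. Then $f$ may be taken log-concave, and $f_n\to f$ locally uniformly on the interior of its support. If $f(x)\le e^{-a_0\|x\|+b_0}$ and $a<a_0$, then $e^{a\|x\|}|f_n(x)-f(x)|\to0$ in $L_1$, and uniformly if $f$ is continuous \citep[Proposition~2]{CS}. More generally, $\int e^A|f_n-f|\to0$ for every sublinear $A:\R^d\to\R$ such that $e^Af$ vanishes at infinity \citep[Theorem~2.1]{SHD}.
\end{description}

We first describe the densities that will appear in the heavy-tailed directions. Fix $k\ge1$. Let $\K$ be the set of compact convex subsets of $\R^k$ that have non-empty interior and contain the origin, possibly on their boundary. We give $\K$ the Hausdorff metric. For $K\in\K$, define
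\[
\|z\|_K=\inf\{t>0:z\in tK\}\in[0,\infty],\qquad g_K(z)=\frac{e^{-\|z\|_K}}{k!\,\mu(K)}.
\]
Then $g_K$ is an upper semi-continuous log-concave density. We write $K^s=\mathrm{conv}(K\cup-K)$, and $w_K(v)=\max_{z\in K}v^\top z-\min_{z\in K}v^\top z$ for the width of $K$. A finite measure $\sigma$ on the unit sphere of $\R^k$ is \emph{spanning} if it is not concentrated on a proper linear subspace.

\begin{lemma}\label{Lemma:Gauge}
Let $\sigma$ be spanning.
\begin{enumerate}
\item The function $J(K,\sigma)=\int\|u\|_K\,d\sigma(u)+\log\mu(K)$ has a unique minimiser $K(\sigma)\in\K$, and $K(t\sigma)=tK(\sigma)$ for $t>0$.
\item The mean of $g_{K(\sigma)}$ is $\int u\,d\sigma(u)$, and for all $v\in\R^k$,
\[
c\int|v^\top u|\,d\sigma(u)\le w_{K(\sigma)}(v)\le C\int|v^\top u|\,d\sigma(u).
\]
\item The map $\sigma\mapsto K(\sigma)$ is weakly continuous on the spanning measures, and its range is all of $\K$.
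\item The map $K\mapsto g_K$ is a homeomorphism from $\K$ onto a closed subset of $L_1(\R^k)$.
\end{enumerate}
\end{lemma}

When $\int u\,d\sigma=0$, this minimisation is the polar form of the geominimal surface area problem of \citet{Pet}. Closely related problems arise in the choice of optimal regularisers \citep{LOSC}. Because we need to allow the origin to lie on the boundary of $K$, we give a proof in the Appendix. For $k=1$, with $\sigma_\pm=\sigma(\{\pm1\})$, the solution is
\[
K(\sigma)=\bigl(\sigma_-^{1/2}+\sigma_+^{1/2}\bigr)\,\bigl[-\sigma_-^{1/2},\sigma_+^{1/2}\bigr],
\]
so $g_{K(\sigma)}$ is an asymmetric Laplace or exponential density.

The \emph{angular measure} of an integrable random vector $Z$ is the measure $\sigma$ on the unit sphere with $\int h\,d\sigma=\E h(Z)$ for all non-negative, positively homogeneous Borel functions $h$. If it is spanning, then $K(\sigma)$ maximises $\E\log g_K(Z)$ over $\K$. Hence $K(\sigma)$ is equivariant under invertible linear transformations of $Z$.

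Now let $(Y,Z)\in\R^m\times\R^k$, with $m+k=d$, have a distribution $Q$ with finite mean. Taking infima over unit vectors, set
\[
\epsilon(Q)=\inf_u\E|u^\top(Y-\E Y)|,\quad\lambda(Q)=\inf_v\E|v^\top Z|,\quad\lambda_+(Q)=\inf_v\E(v^\top Z)_+.
\]
When $\epsilon(Q)$ and $\lambda(Q)$ are positive, define for $L\ge1$
\[
\delta(Q,L)=\frac1L+\E\min\biggl\{\frac{\|Z\|}{\lambda_+(Q)},\ \frac{L\|Z\|}{\lambda(Q)},\ L\Bigl(1+\frac{\|Y-\E Y\|}{\epsilon(Q)}\Bigr)\biggr\}.
\]
The first entry of the minimum is omitted if $\lambda_+(Q)=0$. If $m=0$, the third entry is $L$, and a density on $\R^0$ is the constant $1$. Roughly speaking, $\delta(Q,L)$ is small when the first absolute moment of $Z$ comes from an event that contributes little to $\E(1+\|Y\|)$.

\begin{prop}\label{Prop:Fact}
There are $c,C>0$, depending only on $d$, for which the following holds. Suppose that $\delta=\delta(Q,L)\le c$. Let $Q_Y$ be the distribution of $Y$, let $\sigma$ be the angular measure of $Z$, and put $K=K(\sigma)$. Then $Q\in\mathcal P_d$, and $f=\psi^*(Q)$ has these properties:
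\begin{enumerate}
\item $d_{KL}\bigl(f,\psi^*(Q_Y)\otimes g_K\bigr)\le C\delta$.
\item There is a real-valued function $\bar\phi\ge\log f$ such that $\int(\bar\phi-\log f)\,dQ\le C\delta$ and $|\bar\phi(y,z)-\bar\phi(y,z')|\le CL\|z-z'\|_{K^s}$ for all $y,z,z'$.
\end{enumerate}
\end{prop}

The device of replacing $\log f$ by a Lipschitz majorant is due to \citet{DSS}, and was made quantitative by \citet{BS}. Their majorant bounds the slopes of the supporting hyperplanes. Ours bounds their heights at the mean, which also keeps the majorant within a controlled distance of its recession function.

\begin{proof}
We abbreviate $\epsilon(Q),\lambda(Q),\lambda_+(Q)$ to $\epsilon,\lambda,\lambda_+$.

\emph{Step 1: normalisation.} By John's theorem, there are invertible matrices $A_1,A_2$ such that $Y'=A_1(Y-\E Y)$ and $Z'=A_2Z$ satisfy
\[
\|u\|\le\E|u^\top Y'|\le\sqrt d\,\|u\|,\qquad\|v\|\le\E|v^\top Z'|\le\sqrt d\,\|v\|
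\]
for all $u,v$. The upper bounds give $\|A_1\|\le\sqrt d/\epsilon$ and $\|A_2\|\le\sqrt d/\lambda$. Since $\lambda_+\le\lambda$ and $L\ge1$, it follows that $\E\min(\|Z'\|,1+\|Y'\|)\le\sqrt d\,\delta$.

For a unit vector $(u,v)$, put $S=u^\top Y'-v^\top\E Z'$ and $T=v^\top Z'$. Then $|S|\le\sqrt d(1+\|Y'\|)$ and $\E|S|\ge\frac12\E|S-\E S|$. Using $|S+T|\ge|S|+|T|-2\min(|S|,|T|)$, we obtain
\[
\E|S+T|\ge\tfrac12\|u\|+\|v\|-2d\delta\ge\tfrac14,
\]
provided that $\delta\le1/(8d)$. Hence $Q\in\mathcal P_d$.

By equivariance it suffices to prove (a) and (b) for $X'=(Y',Z')$, with $\delta$ keeping its original value. Let $e^\phi$ be the projection of the distribution of $X'$, and let $\xi=\E X'$, so that $\|\xi\|\le\sqrt d$. By (P3), there is $\kappa\ge1$, depending only on $d$, with
\[
\phi(\xi+x)\le\kappa-\|x\|/\kappa\ \text{ for all }x,\qquad\phi(\xi+x)\ge-\kappa\ \text{ for }\|x\|\le1/\kappa.
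\]
As $1/L\le\delta$, we may assume that $L\ge2\kappa$.

\emph{Step 2: the majorant.} Define
\[
\bar\phi(\xi+x)=L+\sup_{s\ge1}s\{\phi(\xi+x/s)-L\}.
\]
The expression under the supremum is jointly concave in $(x,s)$, so $\bar\phi$ is concave. Also $\phi\le\bar\phi\le\kappa$. The choice $s=\max(1,\kappa\|x\|)$ gives
\begin{equation}\label{Eq:Lower}
\bar\phi(\xi+x)\ge-\kappa-2\kappa L\|x\|,
\end{equation}
and a concave function with this lower bound is $2\kappa L$-Lipschitz. In the present coordinates $K$ has diameter at most $C$, by Lemma~\ref{Lemma:Gauge}(b). This proves the Lipschitz bound in (b).

For a unit vector $\omega$, let $H(r)=\{\phi(\xi+r\omega)-L\}/r$. Then
\begin{equation}\label{Eq:Ray}
\frac{\bar\phi(\xi+r\omega)-L}{r}=\sup_{0<r'\le r}H(r').
\end{equation}
Now $H$ is an upper semi-continuous concave function of $1/r$ that tends to $-\infty$ as $r\to0$. If it is non-decreasing in $r$, then $\bar\phi=\phi$ on the whole ray. Otherwise it is non-decreasing up to a maximiser $r_0$. In that case $\bar\phi=\phi$ up to $r_0$, and for $s\ge1$,
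\[
\bar\phi(\xi+sr_0\omega)=L+s\{\phi(\xi+r_0\omega)-L\}\le\kappa-r_0/\kappa-(s-1)L/2.
\]
In polar coordinates, the part of the ray beyond $r_0$ therefore contributes at most
\[
r_0^de^{\kappa-r_0/\kappa}\int_1^\infty s^{d-1}e^{-(s-1)L/2}\,ds\le C/L
\]
to the integral of $e^{\bar\phi}$. Consequently
\begin{equation}\label{Eq:Mass}
\int e^{\bar\phi}\le1+C/L.
\end{equation}

Let $-N(x)=\lim_{r\to\infty}\bar\phi(\xi+rx)/r$ be the recession function of $\bar\phi$. Then $N$ is sublinear, $0\le N(x)\le2\kappa L\|x\|$, and for all $x,x'$,
\begin{equation}\label{Eq:Recession}
\bar\phi(x'+x)\ge\bar\phi(x')-N(x),\qquad\bar\phi(\xi+x)\le L-N(x).
\end{equation}
The first inequality holds for every finite concave function \citep[Theorem~8.5]{Roc}. The second holds because \eqref{Eq:Ray} is non-decreasing in $r$.

\emph{Step 3: a minorant of product form.} Put $N_0(z)=N(0,z)$ and
\[
\chi(y,z)=\bar\phi(y,0)-N_0(z),\qquad\Delta=\bar\phi-\chi.
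\]
The first inequality in \eqref{Eq:Recession}, applied in both directions, gives
\[
0\le\Delta(y,z)\le N_0(z)+N_0(-z)\le4\kappa L\|z\|.
\]
The second, together with \eqref{Eq:Lower} and the sublinearity of $N$, gives
\[
\Delta(y,z)\le L-N\bigl((y,z)-\xi\bigr)+N(0,z)-\bar\phi(y,0)\le CL(1+\|y\|).
\]
Let $\nu=\E N_0(Z')<\infty$. The function $z\mapsto N_0(A_2z)$ is the supremum of its linear minorants $z\mapsto v^\top z$. Each of these satisfies $\lambda_+\|v\|\le\E(v^\top Z)_+\le\nu$. Thus $N_0(\pm Z')\le\nu\|Z\|/\lambda_+$ if $\lambda_+>0$. We now have one bound on $\Delta(X')$ for each entry of the minimum defining $\delta$, and so
\[
\E\Delta(X')\le C(1+\nu)\delta.
\]
Comparison with the density proportional to $e^{-\|x\|}$ shows that $\E\phi(X')\ge-C$. Hence
\[
\nu=\E\bar\phi(Y',0)-\E\bar\phi(X')+\E\Delta(X')\le C+C(1+\nu)\delta.
\]
For $\delta$ small enough, this yields $\nu\le C$ and then $\E\Delta(X')\le C\delta$.

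\emph{Step 4: comparison of likelihoods.} By \eqref{Eq:Mass}, $0<\int e^\chi\le1+C/L$. Therefore $e^{\bar\phi(\cdot,0)}$ is a multiple of a log-concave density, and $N_0$ is the gauge of a member of $\K$. Let $f^\otimes$ denote the product density in (a), in the present coordinates. It has the largest expected log-likelihood among products of a log-concave density in $y$ and a density $g_{K'}$ in $z$. Thus
\[
\E\log f^\otimes(X')\ge\E\chi(X')-\log\int e^\chi\ge\E\bar\phi(X')-C\delta.
\]
On the other hand, $f^\otimes$ is log-concave, so $\E\log f^\otimes(X')\le\E\phi(X')\le\E\bar\phi(X')$. These three expectations therefore lie within $C\delta$ of each other. This completes the proof of (b), and (a) follows from (P2).
\end{proof}

The next result concerns the continuity hypothesis in (P4).

\begin{prop}\label{Prop:Cont}
Let $Q\in\mathcal P_d$ have a density $f_0$, and let $D$ be the closed convex hull of its support. If $f_0(x)\to0$ as $x$ tends to any boundary point of $D$, then $\psi^*(Q)$ is continuous. In particular, this holds whenever $f_0$ is continuous on $\R^d$.
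\end{prop}

\begin{proof}
Write $f=e^\phi=\psi^*(Q)$. By (P1) and upper semi-continuity, it is enough to show that $f=0$ on the boundary of $D$. Suppose that $f(x_0)>0$ at a boundary point $x_0$. Choose a non-constant affine function $l$ with $l(x_0)=0$ and $l\ge0$ on $D$, and for $t>0$ set
\[
h_t=\bigl(\phi-\phi(x_0)+1-tl\bigr)_+.
\]
The function $\phi-h_t=\min\{\phi,\phi(x_0)-1+tl\}$ is concave, so (P2) gives $\int h_t(f-f_0)\le0$.

The set $\{h_t>0\}$ contains interior points of $D$ near $x_0$, and so has positive measure. It is contained in the compact set
\[
\{f\ge f(x_0)/e\}\cap\{tl\le\max\phi-\phi(x_0)+1\}.
\]
As $t\to\infty$, these compact sets decrease to a subset of the boundary of $D$. Hence the supremum of $f_0$ over them tends to zero. For large $t$ we therefore have $f>f_0$ on $\{h_t>0\}$, a contradiction.
\end{proof}

\section{Theoretical properties of the estimator under an arbitrary distribution}
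\label{Sec:Main}

Let $X,X_1,X_2,\ldots$ be independent with distribution $P$ on $\R^d$. We assume only that $P$ is not concentrated on a hyperplane, which is necessary for the estimator to exist. Write $E$ for the support of $P$ and $P_n$ for the empirical distribution of $X_1,\ldots,X_n$. Almost surely, $\hat f_n=\psi^*(P_n)$ is defined for all large $n$.

The set $V=\{u:\E|u^\top X|<\infty\}$ is a linear subspace. Let $m$ be its dimension and $k=d-m$. After a rotation, we write $X=(Y,Z)\in\R^m\times\R^k$, where $Y$ is the component in $V$. Thus
\[
\E\|Y\|<\infty,\qquad\E|v^\top Z|=\infty\ \text{ for all }v\ne0.
\]
The distribution of $Y$ belongs to $\mathcal P_m$, and we denote its log-concave projection by $f^*$. Let $\hat f_n^Y(y)=\int\hat f_n(y,z)\,dz$. Let $\tilde f_n$ be the log-concave maximum likelihood estimator based on $Y_1,\ldots,Y_n$ alone. Finally, put
\[
K_n=K(\sigma_n),\qquad\text{where}\quad\sigma_n(A)=\frac1n\sum_{i:Z_i\ne0}\|Z_i\|\one_{\{Z_i/\|Z_i\|\in A\}}.
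\]
When $k=0$, we interpret $g_{K_n}$ and $\mu(K_n)$ as $1$.

\begin{lemma}\label{Lemma:Delta}
If $k\ge1$, then with probability one, $\lambda(P_n)\to\infty$ and $\delta(P_n,L)\to1/L$ for every $L\ge1$.
\end{lemma}

\begin{proof}
The continuous functions $v\mapsto\E(|v^\top Z|\one_{\{\|Z\|\le R\}})$, $R\in\mathbb N$, increase to infinity at each point of the unit sphere. By compactness they do so uniformly. For fixed $R$, their empirical versions are $R$-Lipschitz, so they converge uniformly by the strong law of large numbers. Hence $\lambda(P_n)\to\infty$.

The strong law also shows that the sample mean of the $Y_i$ converges and that $\epsilon(P_n)$ has a positive limit. So there is a constant $C_P$ such that, almost surely, for all $R\in\mathbb N$ and $L\ge1$,
\[
\limsup_{n\to\infty}\delta(P_n,L)\le\frac1L+C_PL\,\E\min\bigl(\|Z\|/R,\,1+\|Y\|\bigr).
\]
The expectation tends to zero as $R\to\infty$, by dominated convergence.
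\end{proof}

We can now state the main result.

\begin{thm}\label{Thm:Main}
Let $P$ be any distribution on $\R^d$ that is not concentrated on a hyperplane. Take $a_0>0$ and $b_0\in\R$ with $f^*(y)\le e^{-a_0\|y\|+b_0}$. With probability one, the following hold for all $a<a_0$ and $\theta<1$.
\begin{enumerate}
\item We have $\int e^{a\|y\|}|\hat f_n^Y(y)-f^*(y)|\,dy\to0$. If $f^*$ is continuous, and in particular if $Y$ has a continuous density, then also $\sup_ye^{a\|y\|}|\hat f_n^Y(y)-f^*(y)|\to0$.
\item We have
\[
\iint e^{a\|y\|+\theta\|z\|_{K_n^s}}\bigl|\hat f_n(y,z)-f^*(y)g_{K_n}(z)\bigr|\,dy\,dz\to0.
\]
\item Uniformly on compact subsets of $\mathrm{int}(E)$, we have $k!\,\mu(K_n)\hat f_n(y,z)\to f^*(y)$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} The case $k=0$ is the theorem of \citet{CS}, as extended by \citet{DSS}, with the continuity criterion added. The proof uses independence only through the strong law, so the result also holds for stationary ergodic sequences.

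Part (a) is not a formal consequence of the finite-mean theory, because projection does not commute with marginalisation. For example, equal masses at the vertices of a triangle project to the uniform density on the triangle. Its marginal perpendicular to a side is triangular, whereas the two-point marginal projects to a log-affine density.

The subspace $V$ in (a) cannot be enlarged. For $u\notin V$, the variance of $u^\top x$ under $\hat f_n$ tends to infinity by (P3), so its density tends uniformly to zero. Nor can $K_n$ in (b) be made deterministic: Lemma~\ref{Lemma:NoDet} shows that if $k\ge1$, then no non-random sequence of densities approximates $\hat f_n$ almost surely.

\begin{proof}
By (P1) and the strong law, $\tilde f_n\to f^*$ in $L_1$ almost surely. If $k=0$, the theorem follows from (P4) and Proposition~\ref{Prop:Cont}, so let $k\ge1$. Fix an outcome for which this convergence and Lemma~\ref{Lemma:Delta} hold, and $P_n\to P$ weakly.

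Proposition~\ref{Prop:Fact}(a) gives $\limsup_nd_{KL}(\hat f_n,\tilde f_n\otimes g_{K_n})\le C/L$ for all large $L$. By Pinsker's inequality,
\begin{equation}\label{Eq:L1}
\int|\hat f_n-f^*\otimes g_{K_n}|\to0.
\end{equation}
Hence $\hat f_n^Y\to f^*$ in $L_1$. Marginals of log-concave densities are log-concave, so (a) follows from (P4) and Proposition~\ref{Prop:Cont}.

By John's theorem applied to $K_n-K_n$, there are invertible matrices $A_n$ such that the width of $A_nK_n$ in every unit direction lies in $[1,\sqrt k]$. The least width of $K_n$ is at least $c\lambda(P_n)$, so $\|A_n\|\to0$. The sequence $(A_nK_n)$ is relatively compact in $\K$. It therefore suffices to prove (b) and (c) along subsequences on which $A_nK_n\to K\in\K$. Put
\[
f_n(y,z)=|\det A_n|^{-1}\hat f_n(y,A_n^{-1}z),\qquad f=f^*\otimes g_K.
\]
By \eqref{Eq:L1} and Lemma~\ref{Lemma:Gauge}(d), both $f_n$ and $f^*\otimes g_{A_nK_n}$ converge to $f$ in $L_1$.

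For (b), we may assume that $a,\theta\ge0$. Take $\theta'\in(\theta,1)$. For large $n$, we have $\theta\|z\|_{(A_nK_n)^s}\le\theta'\|z\|_{K^s}$ for all $z$. The function $A(y,z)=a\|y\|+\theta'\|z\|_{K^s}$ is sublinear, and $e^Af$ vanishes at infinity because $\|z\|_{K^s}\le\|z\|_K$. Applying the last part of (P4) to both sequences and changing variables proves (b).

For (c), let $(y_n,z_n)\to x=(y,z)\in\mathrm{int}(E)$. Then $y$ is interior to the support of $f^*$. Since $k!\,\mu(K_n)\hat f_n(y_n,z_n)=f_n(y_n,A_nz_n)/g_{A_nK_n}(0)$, we must show that
\[
f_n(x_n)\to f(y,0),\qquad\text{where }x_n=(y_n,A_nz_n)\to(y,0).
\]
This needs an argument, because $(y,0)$ may lie on the boundary of the support of $f$. Take $x'$ in the interior of that support and $t\in(0,1)$. By log-concavity and (P4),
\[
f_n(x_n)^{1-t}f_n(x')^t\le f_n\bigl((1-t)x_n+tx'\bigr)\to f\bigl((1-t)(y,0)+tx'\bigr).
\]
Letting $t\to0$ and using upper semi-continuity gives $\limsup_nf_n(x_n)\le f(y,0)$.

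For the lower bound, fix $\eta>0$. Choose closed balls $B_0,\ldots,B_d\subset\mathrm{int}(E)$ such that every simplex with one vertex in each ball contains a fixed neighbourhood of $x$. Take them so close to $x$ that $\log f^*\ge\log f^*(y)-\eta$ on their projections onto $\R^m$. Each ball has positive probability. By Proposition~\ref{Prop:Fact}(b) and Lemma~\ref{Lemma:Delta}, we can therefore fix $L$ so large that, for all large $n$, each ball contains an observation $X_i$ at which $\bar\phi-\log\hat f_n\le\eta$. The Lipschitz bound for $\bar\phi$ then gives, for every $z'$,
\[
\log f_n(Y_i,A_nZ_i)\ge\log f_n(Y_i,z')-CL\|A_nZ_i-z'\|-\eta.
\]
Choose $z'\in\mathrm{int}(K)$ with $CL\|z'\|+\|z'\|_K\le\eta$. By the locally uniform convergence in (P4), the right-hand side is at least $\log f(y,0)-3\eta-o(1)$. By concavity, $\log f_n(x_n)$ has the same lower bound. As $\eta$ was arbitrary, (c) follows.
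\end{proof}

We turn to the speed of convergence. Fix $m,k\ge1$, $q>1$, $\alpha\in(0,1)$ and $M\ge1$. Let $\mathcal Q$ be the class of distributions of $(Y,Z)$ such that, for all unit vectors $u,v$ and all $t\ge1$,
\[
\E\|Y\|^q\le M^q,\qquad\E|u^\top(Y-\E Y)|\ge\frac1M,\qquad\frac{t^{-\alpha}}{M}\le\PP(v^\top Z>t)\le Mt^{-\alpha}.
\]
The dependence between $Y$ and $Z$ is unrestricted. Following \citet{BS}, we set $d_H^2=2$ when an estimator is undefined. The worst-case risks with and without the heavy-tailed coordinates are
\[
\mathcal R_n=\sup_{P\in\mathcal Q}\E\,d_H^2(\hat f_n^Y,f^*),\qquad\tilde{\mathcal R}_n=\sup_{P\in\mathcal Q}\E\,d_H^2(\tilde f_n,f^*).
\]
In the next theorem and its proof, constants may depend on $d,q,\alpha$ and $M$.

\begin{thm}\label{Thm:Rate}
Define $\gamma$ by \eqref{Eq:gamma}.
\begin{enumerate}
\item We have $\sup_{P\in\mathcal Q}\E\,d_H^2(\hat f_n,\tilde f_n\otimes g_{K_n})\le Cn^{-\gamma}$.
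\item If $M$ exceeds a constant depending only on $d$ and $\alpha$, then for large $n$,
\[
c(n^{-\gamma}+\tilde{\mathcal R}_n)\le\mathcal R_n\le C(n^{-\gamma}+\tilde{\mathcal R}_n).
\]
In particular, $\mathcal R_n$ is of exact order $n^{-\gamma}$ if $\gamma<1/(2m)$, which is always the case when $m=1$.
\end{enumerate}
\end{thm}

The exponent does not depend on $k$. As $\alpha\to0$ it increases to $(q-1)/(2q)$, the univariate exponent of \citet{BS}. Our lower bound borrows their use of a rare, distant atom, and places that atom on an event where $Z$ is large.

\begin{proof}
Set $L=n^\gamma$, $p=L^{-2q/(q-1)}$, $T=p^{-1/\alpha}$ and $\beta=n^{1/\alpha-1}$. Then $np=L^{\alpha/(1-\alpha)}$, and so
\begin{equation}\label{Eq:Param}
p^{1-1/q}=L^{-2},\qquad T^{1-\alpha}/\beta=L^{-1},\qquad T/(n\beta)\le L^{-1}.
\end{equation}

(a) We have $\PP(\|Z\|>t)\le Ct^{-\alpha}$. Hence there is a constant $C_0$ such that $\PP(v^\top Z>2t,\|Z\|\le C_0t)\ge ct^{-\alpha}$ for all unit $v$ and $t\ge1$. If this event occurs in the sample for each $v$ in a $1/C_0$-net of the sphere, then $\max_iv^\top Z_i>t$ for every unit $v$. Therefore
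\begin{equation}\label{Eq:Tail}
\PP\{n\lambda_+(P_n)\le t\}\le C\exp(-cnt^{-\alpha}),\qquad t\ge1.
\end{equation}
Write $\bar Y$ for the sample mean of the $Y_i$. Let $G$ be the event on which $n\lambda_+(P_n)>1$, $\|\bar Y\|\le2M$ and $\epsilon(P_n)\ge1/(2M)$. The last two conditions hold if finitely many sample means are within a fixed distance of their expectations: those of $Y$, of $\|Y-\E Y\|$, and of $|u^\top(Y-\E Y)|$ for $u$ in a fixed net. By the inequality of \citet{vBE}, a centred mean of $n$ independent copies of a variable with finite $r$th moment, $1<r\le2$, has $r$th absolute moment $O(n^{1-r})$. Taking $r=\min(q,2)$, we obtain $\PP(G^c)\le Cn^{1-r}\le C/L$.

On $G$ we have
\[
\delta(P_n,L)\le\frac1L+\frac{\beta U}{\lambda_+(P_n)}+\frac{CL}{n}\sum_{i=1}^n(1+\|Y_i\|)\one_{\{\|Z_i\|>T\}},
\]
where $U=(n\beta)^{-1}\sum_i\|Z_i\|\one_{\{\|Z_i\|\le T\}}$. By H\"older's inequality and \eqref{Eq:Param}, the last term has expectation at most $CLp^{1-1/q}=C/L$. Again by \eqref{Eq:Param},
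\[
\E U\le CT^{1-\alpha}/\beta=C/L,\qquad\mathrm{Var}(U)\le T\,\E U/(n\beta)\le C/L^2.
\]
From \eqref{Eq:Tail}, the variable $\one_G\,\beta/\lambda_+(P_n)$ exceeds $s\ge1$ with probability at most $Ce^{-cs^\alpha}$, so its second moment is bounded. The Cauchy--Schwarz inequality now gives $\E\{\delta(P_n,L)\one_G\}\le C/L$.

On $G$, the loss in (a) is at most $C\delta(P_n,L)$. This follows from Proposition~\ref{Prop:Fact} when $\delta(P_n,L)\le c$, and is trivial otherwise. This proves (a).

(b) Marginalisation does not increase Hellinger distance, so (a) implies that $|\mathcal R_n^{1/2}-\tilde{\mathcal R}_n^{1/2}|\le Cn^{-\gamma/2}$. Also, \citet[Theorem~5]{BS} show that
\[
\tilde{\mathcal R}_n\le Cn^{-\min\{1/(2m),(q-1)/(2q)\}}\log^{3/2}n,
\]
and $\gamma<(q-1)/(2q)$. It remains only to prove that $\mathcal R_n\ge c/L$.

Superscripts will denote coordinates. Let $Z$ be spherically symmetric with $\PP(\|Z\|>t)=(1+t)^{-\alpha}$. Put $y_0=p^{-1/q}$, and let $R\ge1$ be a constant to be chosen; $c$ and $C$ below do not depend on $R$. Set $Y^1=y_0$ if $Z^1>RT$, and otherwise choose $Y^1\in\{-1,0\}$ by an independent fair coin. Let $Y^2,\ldots,Y^m$ be independent uniform variables on $[0,1]$, independent of $(Y^1,Z)$. The probability $p'=\PP(Y^1=y_0)$ satisfies $cR^{-\alpha}p\le p'\le p$. For large $M$ and $n$, this distribution belongs to $\mathcal Q$. We compare the masses that $f^*$ and $\hat f_n^Y$ give to $\{y^1>0\}$.

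The projection of a product of univariate distributions is the product of their projections \citep{SY}. So the first marginal of $f^*$ is the projection $f_1$ of the distribution of $Y^1$. Since $p'y_0\le L^{-2}\to0$, (P1) shows that $f_1$ converges in $L_1$ to the uniform density on $[-1,0]$. Moreover, $\log f_1$ is affine on $[-1,0]$ and on $[0,y_0]$. Hence $f_1(0)\to1$, the first slope tends to zero, and the second slope, $-s$ say, tends to $-\infty$. For large $n$ there is thus a kink at zero, and (P2) applies with $\Delta(y)=\pm y_+$. It gives
\[
p'y_0=\int_0^{y_0}yf_1(y)\,dy\le f_1(0)/s^2.
\]
Therefore, for large $n$,
\begin{equation}\label{Eq:Big}
\int_{\{y^1>0\}}f^*=\frac{f_1(0)(1-e^{-sy_0})}{s}\ge c(p'y_0)^{1/2}\ge\frac{c}{R^{\alpha/2}L}.
\end{equation}

Next, with probability at least $1/2$, we have $n^{-1}\sum_i|Z_i^1|\le C\beta$ and each of the values $-1$ and $0$ is taken by at least $n/3$ of the $Y_i^1$. The first bound follows by truncating at a large multiple of $n^{1/\alpha}$ and applying Markov's inequality. Work on this event, and assume that $\hat f_n$ exists, since otherwise the loss is $2$.

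Let $\xi$ and $\Sigma$ be the mean and covariance matrix of $\hat f_n$. By (P3), under $\hat f_n$ the standard deviation of $z^1$ is at most $C\beta$ and that of $y^1$ is at least $c$. Also by (P3),
\[
\phi(x):=\log\hat f_n(x)+\tfrac12\log\det\Sigma\le C-c\|\Sigma^{-1/2}(x-\xi)\|.
\]
By \eqref{Eq:Param}, $T/\beta=Ly_0$. So if $Y_i^1=y_0$ and $n$ is large, then
\[
\|\Sigma^{-1/2}(X_i-\xi)\|\ge\frac{RT-C\beta}{C\beta}\ge cRLy_0.
\]
It follows that $\phi(X_i)\le C-cRLY_i^1$ for every $i$, the case $Y_i^1\le0$ being trivial. By the last part of (P1), $\phi(x)\le C-cRLy^1$ for all $x$. Average the two upper bounds on $\phi$, and integrate in the coordinates $\Sigma^{-1/2}(x-\xi)$. In these coordinates the gradient of $y^1$ has norm at least $c$, so
\begin{equation}\label{Eq:Small}
\int_{\{y^1>0\}}\hat f_n^Y\le\frac{C}{RL}.
\end{equation}
Fix $R$ so large that the bound in \eqref{Eq:Small} is at most a quarter of that in \eqref{Eq:Big}. Since $d_H(f,g)\ge|(\int_Af)^{1/2}-(\int_Ag)^{1/2}|$ for every Borel set $A$, we obtain $d_H^2(\hat f_n^Y,f^*)\ge cR^{-\alpha/2}/L$ on our event.
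\end{proof}

Finally, let $k\ge1$ and consider rescaling $z$ by constants. Recall that $Z$ is \emph{regularly varying} with index $\alpha$ and spectral measure $\Theta$ if, for every $s>0$,
\[
\frac{\PP(\|Z\|>st,\ Z/\|Z\|\in\cdot\,)}{\PP(\|Z\|>t)}\to s^{-\alpha}\Theta(\cdot)
\]
weakly as $t\to\infty$. Let $\tau_t$ be the angular measure of the truncated vector $Z\min(1,t/\|Z\|)$. It is spanning, and its total mass is $\ell(t)=\E\min(\|Z\|,t)$.

\begin{thm}\label{Thm:Scaling}
Let $k\ge1$. There exist constants $b_n>0$ such that $b_n^k\hat f_n(y,b_nz)$ converges in distribution, as a random element of $L_1(\R^d)$, if and only if one of the following holds:
\begin{enumerate}
\item $Z$ is regularly varying with index $\alpha\in(0,1)$ and a spanning spectral measure $\Theta$.
\item $\ell$ is slowly varying, and $K(\tau_t)/\mu(K(\tau_t))^{1/k}$ has a limit $K_\infty\in\K$ as $t\to\infty$.
\end{enumerate}
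In case (a) we may choose $b_n$ with $n\PP(\|Z\|>nb_n)\to1$, and the limit is $f^*\otimes g_{K(\sigma_\infty)}$. Here $\sigma_\infty$ places mass $\Gamma_j^{-1/\alpha}$ at $U_j$ for each $j\ge1$, where $(\Gamma_j)$ is a unit-rate Poisson process on $(0,\infty)$ and $(U_j)$ is an independent sample from $\Theta$.

In case (b) we may choose $b_n=\mu(K(\tau_{a_n}))^{1/k}$, where $a_n>0$ solves $a_n=n\ell(a_n)$, and the limit is the non-random density $f^*\otimes g_{K_\infty}$.
\end{thm}

For example, suppose that $X$ is spherically symmetric with $\PP(\|X\|>t)\sim\rho/t$. Then $K(\tau_t)$ is the ball of radius $\ell(t)/d$. With $s_n=(\rho/d)\log n$, it follows that $s_n^d\hat f_n(s_nx)$ converges in probability in $L_1$ to the density proportional to $e^{-\|x\|}$. For standard Cauchy data on the line, $\hat f_n$ is thus close to the Laplace density with scale $(2/\pi)\log n$.

\begin{proof}
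By \eqref{Eq:L1} and Lemma~\ref{Lemma:Gauge}(d), the rescaled estimator converges in distribution if and only if $K_n/b_n=K(\sigma_n/b_n)$ does so in $\K$. The limits correspond under $K\mapsto f^*\otimes g_K$. We begin with two facts about $\sigma_n$.

First, let $Z$ be regularly varying with index $\alpha\in(0,1)$, and let $n\PP(\|Z\|>a_n)\to1$. The point process of the $Z_i/a_n$ converges, away from the origin, to that of the points $\Gamma_j^{-1/\alpha}U_j$ \citep[Chapter~6]{Res}. By Karamata's theorem,
\[
\frac{n}{a_n}\E\bigl(\|Z\|\one_{\{\|Z\|\le\eta a_n\}}\bigr)\to\frac{\alpha\eta^{1-\alpha}}{1-\alpha},
\]
so the points within distance $\eta$ of the origin contribute negligibly as $\eta\to0$. Hence
\begin{equation}\label{Eq:Stable}
n\sigma_n/a_n\to\sigma_\infty\quad\text{in distribution.}
\end{equation}

Second, suppose that $n\ell(a_n)/a_n$ is bounded and that $n\PP(\|Z\|>\eta a_n)\to0$ for all $\eta>0$. With probability tending to one, truncation at $a_n$ changes no observation. Moreover,
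\[
\frac{n}{a_n^2}\E\min(\|Z\|,a_n)^2\le\eta\,\frac{n\ell(a_n)}{a_n}+n\PP(\|Z\|>\eta a_n),
\]
so the left-hand side tends to zero. By Chebyshev's inequality, for every continuous $h$ on the sphere,
\begin{equation}\label{Eq:Weak}
\frac n{a_n}\int h\,d(\sigma_n-\tau_{a_n})\to0\quad\text{in probability.}
\end{equation}

\emph{Sufficiency.} In case (a), $\sigma_\infty$ is almost surely spanning, so the result follows from \eqref{Eq:Stable} and Lemma~\ref{Lemma:Gauge}(c).

In case (b), $\ell(t)/t$ decreases continuously to zero. Thus $a_n$ exists for large $n$ and tends to infinity. Slow variation gives
\[
\tfrac12\eta a_n\PP(\|Z\|>\eta a_n)\le\ell(\eta a_n)-\ell(\eta a_n/2)=o(a_n/n),
\]
so \eqref{Eq:Weak} holds. Since $K(\tau_{a_n}/b_n)\to K_\infty$, Lemma~\ref{Lemma:Gauge}(b) shows that the masses $a_n/(nb_n)$ of the measures $\tau_{a_n}/b_n$ are bounded, and that each weak limit point $\tau$ is spanning. By Lemma~\ref{Lemma:Gauge}(c), $K(\tau)=K_\infty$. Along the corresponding subsequence, $\sigma_n/b_n\to\tau$ in probability by \eqref{Eq:Weak}. Hence $K_n/b_n\to K_\infty$ in probability.

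\emph{Necessity.} Suppose that $K_n/b_n$ converges in distribution in $\K$, and put $a_n=nb_n$. Lemma~\ref{Lemma:Gauge}(b) has three consequences:
\begin{itemize}
\item[(i)] $a_n^{-1}\sum_iZ_i$, which is the mean of $g_{K_n/b_n}$, converges in distribution;
\item[(ii)] $a_n^{-1}\sum_i\|Z_i\|$ is bounded in probability;
\item[(iii)] $\inf_{\|v\|=1}a_n^{-1}\sum_i|v^\top Z_i|$ is bounded away from zero in probability.
\end{itemize}
By (ii), $a_n\to\infty$. Also $n\ell(a_n)/a_n$ is bounded, since it is the mean of $\sum_i\min(\|Z_i\|/a_n,1)$, whose variance is at most its mean. By (i) and the convergence criterion for triangular arrays \citep[Chapter~15]{Kal}, the limit in (i) is infinitely divisible, and $n\PP(Z/a_n\in\cdot)$ converges to its L\'evy measure $\Pi$ on continuity sets bounded away from the origin.

Suppose that $\Pi\ne0$. Then some linear functional of the limit is non-degenerate. By the classical theory of stable limits, $(a_n)$ is regularly varying with index $1/\alpha$ for some $\alpha>0$. The convergence to $\Pi$ then says that $Z$ is regularly varying with index $\alpha$, and that $\Pi(\|z\|>s)$ is proportional to $s^{-\alpha}$. Since
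\[
\int\min(\|z\|,1)\,d\Pi\le\liminf_{n}n\ell(a_n)/a_n<\infty,
\]
we must have $\alpha<1$. Now \eqref{Eq:Stable} holds up to a constant factor, and (iii) forces $\Theta$ to be spanning. This is case (a).

Suppose instead that $\Pi=0$. Then \eqref{Eq:Weak} holds. By (iii), every weak limit point $\tau$ of the bounded sequence $(\tau_{a_n}/b_n)$ is spanning, and the limit of $K_n/b_n$ equals $K(\tau)$ almost surely. So this limit is a non-random body $K'$, and $K(\tau)=K'$ for every such $\tau$. In addition, $n\ell(a_n)/a_n$ is bounded away from zero. For each $R>1$,
\begin{equation}\label{Eq:Slow}
\ell(Ra_n)-\ell(a_n)\le Ra_n\PP(\|Z\|>a_n)=o(b_n)=o\bigl(\ell(a_n)\bigr).
\end{equation}
If $a_{n+1}\ge Ra_n$, then $\ell(a_{n+1})/a_{n+1}\le\{1+o(1)\}\ell(a_n)/(Ra_n)$. As $\ell(a_n)/a_n$ is of exact order $1/n$, this is impossible for large $n$ once $R$ is large enough. So every large $t$ lies in $[a_n,Ra_n]$ for some $n=n(t)\to\infty$.

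By \eqref{Eq:Slow}, $\ell$ is slowly varying, and the mass of the non-negative measure $(\tau_t-\tau_{a_{n(t)}})/b_{n(t)}$ tends to zero. Hence $K(\tau_t)/b_{n(t)}\to K'$, which gives case (b).
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Lemma:Gauge}]
Let $B$ be the closed unit ball. Optimising $J(tK,\sigma)$ over $t>0$ shows that we need only consider bodies with $\int\|u\|_K\,d\sigma=k$ and $J(K,\sigma)\le J(B,\sigma)$. Since $0\in K$, we have $|v^\top u|\le w_K(v)\|u\|_K$. Such bodies therefore satisfy
\begin{equation}\label{Eq:Compact}
w_K(v)\ge\frac1k\int|v^\top u|\,d\sigma,\qquad\mu(K)\le\mu(B)\exp\Bigl(\int d\sigma\Bigr).
\end{equation}
A lower bound on all widths gives a lower bound on the inradius. With the volume bound, this bounds the diameter. By Blaschke's selection theorem, these bodies lie in a compact subset of $\K$. If $\sigma_j\to\sigma$ weakly, then one compact set serves for all large $j$.

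Suppose that $K_j\to K$ in $\K$ and $\sigma_j\to\sigma$ weakly. For $\eta>0$ we eventually have $K_j\subseteq K+\eta B$. The gauge of $K+\eta B$ is continuous, and increases to that of $K$ as $\eta\to0$. Hence
\begin{equation}\label{Eq:Lsc}
\liminf_jJ(K_j,\sigma_j)\ge J(K,\sigma).
\end{equation}

(a) Existence follows from compactness and \eqref{Eq:Lsc}. Given two minimisers, the average of their gauges is the gauge of a compact convex set containing the origin. This set belongs to $\K$, because its gauge is integrable against the spanning measure $\sigma$. Since $k!\,\mu(K)=\int e^{-\|z\|_K}dz$, the Cauchy--Schwarz inequality shows that it has a strictly smaller value of $J$, unless the two minimisers give the same density $g_K$ almost everywhere. But $g_K$ determines $\mu(K)$ through its essential supremum, and hence determines $K$. The scaling relation follows from $J(tK,t\sigma)=J(K,\sigma)+k\log t$.

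(b) The lower bound is in \eqref{Eq:Compact}. Let $K=K(\sigma)$, and let $h:\R^k\to\R$ be sublinear. Then $|h|$ is at most a multiple of $\|\cdot\|_K$, so $\|\cdot\|_K+th$ is the gauge of a member of $\K$ for small $t>0$. Differentiating $J$ at $t=0$ gives $\int hg_K\le\int h\,d\sigma$. The choices $h(z)=\pm v^\top z$ identify the mean.

Now take $h(z)=|v^\top z|$, and let $z_0$ maximise $h$ over $K$. On the subset $\frac34z_0+\frac14K$ of $K$, we have $h\ge h(z_0)/2\ge w_K(v)/4$ and $g_K\ge1/\{e\,k!\,\mu(K)\}$. So $\int hg_K\ge cw_K(v)$, which is the upper bound.

(c) Let $\sigma_j\to\sigma$, let $K=K(\sigma)$, and let $K'$ be a limit point of $(K(\sigma_j))$. By \eqref{Eq:Lsc} and optimality, for every $\eta>0$,
\[
J(K',\sigma)\le\lim_jJ(K+\eta B,\sigma_j)\le\int\|u\|_K\,d\sigma+\log\mu(K+\eta B).
\]
Letting $\eta\to0$ shows that $K'=K$, which proves continuity. Next, given $K\in\K$, let $\sigma$ be the angular measure of a vector with density $g_K$. Then $J(K',\sigma)-J(K,\sigma)=d_{KL}(g_K,g_{K'})\ge0$ for all $K'\in\K$, so $K=K(\sigma)$.

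(d) We saw in (a) that the map is injective. From $e^{-\|z\|_K}=\int_0^\infty e^{-t}\one_{tK}(z)\,dt$ we obtain
\[
\int\bigl|e^{-\|z\|_K}-e^{-\|z\|_{K'}}\bigr|\,dz\le k!\,\mu(K\triangle K'),
\]
so it is continuous. Suppose that $g_{K_j}$ converges in $L_1$. By (P4), $\int|v^\top z|g_{K_j}(z)\,dz$ is bounded away from zero and infinity, uniformly over unit $v$ and large $j$. By (b) and the last step of (c), the same holds for $w_{K_j}(v)$. Hence $(K_j)$ is relatively compact in $\K$. It follows that the image is closed and the inverse is continuous.
\end{proof}

Our last lemma shows that a finite mean is necessary for any almost sure approximation of $\hat f_n$ by non-random densities.

\begin{lemma}\label{Lemma:NoDet}
In the setting of Section~\ref{Sec:Main}, suppose that $\E\|X\|=\infty$. Then for every non-random sequence of densities $(f_n)$, we have $\limsup_n\int|\hat f_n-f_n|\ge1$ almost surely.
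\end{lemma}

\begin{proof}
Choose $r_n>0$ such that $f_n$ gives mass $1/2$ to $\{\|z\|\le r_n\}$. By Lemma~\ref{Lemma:Gauge}(b), the diameter $D_n$ of $K_n$ lies between constant multiples of $n^{-1}\sum_i\|Z_i\|$. \citet{CR} showed that the partial sums of independent, identically distributed non-negative variables with infinite mean, divided by any positive constants, almost surely have $0$ or $\infty$ as a limit point. The same is therefore true of $D_n/r_n$.

Since $\int\|z\|_Kg_K(z)\,dz=k$, the density $g_{K_n}$ gives mass at most $kD_n/r_n$ to $\{\|z\|>r_n\}$. On the other hand, every section of $K_n$ perpendicular to a diameter has $(k-1)$-dimensional volume at most $k\mu(K_n)/D_n$. The integral representation in the proof of Lemma~\ref{Lemma:Gauge}(d) then shows that $g_{K_n}$ gives mass at most $2r_n/D_n$ to $\{\|z\|\le r_n\}$. Along a subsequence, the mass of this set thus tends to $0$ or to $1$. The result follows from \eqref{Eq:L1}.
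\end{proof}

\end{document}
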